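# Partitioned BFGS Updates under Mesh Refinement for Uniformly Convex Variational Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper analyses the partitioned BFGS method when the mesh is refined and each element passes its Hessian approximation to its children. We treat linear elements on uniformly refined meshes, for uniformly convex variational problems in two or three dimensions with an $H^2$ solution $u$. A fixed minimum number of iterations is made on each mesh, and element matrices whose eigenvalues leave a fixed interval are reset. From any start, the algebraic error after the *first* iteration on a mesh of width $h$ is then $o(h)$, and the element matrices converge in measure to the true Hessians where $D^2u$ is nonsingular. Slightly more smoothness and a nondegeneracy condition give algebraic rates. For sufficiently smooth minimal surfaces over convex polygons no resets are needed, provided the first mesh is fine and its problem is solved accurately. Without refinement, there is no mesh-independent superlinear rate, even for Laplace's equation.

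*Subject Classifications:* AMS: 90C53, 65N30, 65K10.

## 1. Introduction

Griewank and Toint [10] proposed to minimize a sum of convex element functions by keeping one small BFGS matrix per element. Their main application was to discretized variational problems. Their most successful algorithm [10, Sect. 5] worked on successively finer meshes and carried the element matrices from each mesh to the next. On one problem it reduced the computing time from 1377 to 67 seconds. They suggested that iterations on a coarse mesh improve the matrices used on finer ones, but gave no analysis.

The subsequent theory establishes local superlinear convergence [11] and global convergence [9, 19] for a fixed problem. It does not say whether updating remains useful as the number of elements grows, and there are reasons for doubt. Explicit superlinear rates for BFGS involve the dimension or the Frobenius norm of the initial Hessian error [13, 18]. In Hilbert space, superlinear convergence of the classical updates may fail unless this error is compact [8], and an error in the leading coefficients of an elliptic operator is not compact. Moreover, BFGS matrices need not approach the Hessian even in finite dimensions [7]. The usual positive results on secant matrices assume uniformly independent steps [5] or introduce artificial directions [16].

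Kelley and Sachs studied pointwise updates for optimal control, and quasi-Newton methods whose discretization is refined during the iteration [14, 15]. Malmedy and Toint [20] compared structured updates numerically within a multilevel method. Nested iteration for approximate Newton methods goes back to Bank and Rose [1]. We know of no result showing that inherited secant matrices can take over the role of exact second derivatives in the principal part of an elliptic problem.

We prove such a result for uniformly convex integrands with Lipschitz Hessians, $H^2$ solutions and uniformly refined linear elements. The method makes at least a fixed number of iterations per mesh and has an eigenvalue safeguard. Unless the solution is affine, the factor by which the first iteration on a mesh reduces the error tends to zero with the mesh width. No compactness, accuracy of the initial matrices or independence of the steps is assumed.

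Two observations explain this. The error after a partitioned step is controlled by the element secant defects, weighted with the error *before* the step, and after a refinement that error cannot concentrate on a few elements. In addition, the children of an element inherit the same matrix but test it in different directions.

Section 2 states the assumptions and the algorithm, and Sect. 3 treats one iteration. Section 4 shows that a single mesh admits no mesh-independent superlinear rate. Section 5 describes the steps created by refinement, and Sect. 6 contains the main theorem. Section 7 removes the safeguard on convex polygons, for smoother solutions and good starting points. Section 8 discusses what remains open.

## 2. Element Functions and General Assumptions

Let $\Omega\subset R^d$, $d=2$ or $3$, be a bounded Lipschitz polytope. We consider

$$f(v)=\int_\Omega [W(x,\nabla v)-bv]\,dx, \tag{1}$$

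where $b\in L^2$. Primes on $W(x,z)$ denote derivatives in $z$. We assume that $W$ and $W'$ are continuous, that $W''$ is Lipschitz continuous on $\bar\Omega\times R^d$, and that

$$\mu I\le W''(x,z)\le LI,\qquad \mu>0. \tag{2}$$

Let $u$ minimize $f$ subject to Dirichlet data. We assume $u\in H^2(\Omega)$ and put

$$G(x)=W''(x,\nabla u(x)),\qquad m(x)=|D^2u(x)|.$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_r$ is the $L^r$ norm. Note that $G\in H^1$.

Let $\mathcal T_0$ be any conforming simplicial mesh, let $h_\ell=2^{-\ell}$, and let $\mathcal T_\ell$ be the standard uniform refinement [2]. It is obtained by mapping each simplex of $\mathcal T_0$ onto $\{1\ge x_1\ge\dots\ge x_d\ge0\}$, respecting a global vertex ordering, and cutting along the hyperplanes $x_i\in h_\ell Z$ and $x_i-x_j\in h_\ell Z$. In the plane, each refinement divides a triangle into four congruent ones.

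Let $I_\ell$ denote piecewise linear interpolation, and let $V_\ell$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. The discrete solution $u_\ell$ minimizes $f$ on $X_\ell=I_\ell u+V_\ell$, a set that depends only on the boundary data. On $X_\ell$,

$$f(v)=\sum_{T\in\mathcal T_\ell}|T|\,f_T(\nabla v|_T)-(b,v), \tag{3}$$

where $f_T(z)$ is the mean of $W(\cdot,z)$ over $T$. We write $G_\ell$ for the matrix field equal to $f_T''(\nabla u_\ell|_T)$ on $T$.

Each element carries a symmetric positive definite $d\times d$ approximation $B_T$ to $f_T''$, and these form a piecewise constant field $B$. Up to a change of variables, $B_T$ is the reduced matrix of [10, Sect. 3], the known nullspace being the constants.

Fix $\sigma\in(0,\frac14]$ and $K\ge2$, and put $\tau=h_\ell^{1/2}/(2K)$. Given $v\in X_\ell$ and matrices with eigenvalues in $[1/K,K]$, one iteration is as follows.

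1. Solve the quasi-Newton equation, exactly or approximately, for $p\in V_\ell$:
$$|(B\nabla p,\nabla\phi)+f'(v)\phi|\le\tau\|\nabla p\|\,\|\nabla\phi\|\quad\text{for all }\phi\in V_\ell. \tag{4}$$
2. Set $v^+=v+\alpha p$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that
$$f(v+\alpha p)\le f(v)+\sigma\alpha f'(v)p. \tag{5}$$
3. On each element let $s=\alpha\nabla p$ and $y=f_T'(\nabla v^+)-f_T'(\nabla v)$. Keep $B_T$ if $s=0$, and otherwise set
$$B_T^+=B_T-\frac{B_Tss^TB_T}{s^TB_Ts}+\frac{yy^T}{y^Ts}. \tag{6}$$
4. If $B_T^+$ has an eigenvalue outside $[1/K,K]$, reset it to $I$.

We measure Hessian errors by the function of Byrd and Nocedal [4], which was applied to partitioned updates in [9]:

$$\psi(B,H)=\operatorname{tr}(H^{-1}B)-\log\det(H^{-1}B)-d.$$

On compact sets of positive definite matrices, $\psi$ is Lipschitz continuous and comparable to $|B-H|^2$. It tends to infinity, uniformly for $\mu I\le H\le LI$, when an eigenvalue of $B$ tends to $0$ or $\infty$. We take $K$ so large that a reset never increases $\psi(\cdot,H)$ for such $H$. Any positive definite initial matrices are admissible if $K$ is large enough.

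The *mesh refining method* starts on a level $\ell_0$ and makes $\nu_\ell$ iterations on level $\ell$. It then passes to level $\ell+1$. The current function supplies the values at interior nodes, the Dirichlet data supply those at boundary nodes, and every child receives the matrix of its parent. We denote by $B_\ell$ the matrix field at the beginning of level $\ell$, by $v_{\ell,j}$ the iterates, and put

$$e_{\ell,j}=\nabla(v_{\ell,j}-u_\ell),\qquad 0\le j\le\nu_\ell.$$

## 3. Estimates for One Partitioned Iteration

In this section the level is fixed, $e=\nabla(v-u_\ell)$, and the positive constants $c,C,C_0,q$ depend only on $d,W,K,\sigma$. The geometry of the mesh plays no role. We begin with a standard fact.

**Lemma 1.** *The steplengths satisfy $\alpha\ge c$. There are $C_0\ge1$ and $q<1$ such that $\|e_{\ell,j+i}\|\le C_0q^i\|e_{\ell,j}\|$ for $i\ge0$.*

*Proof.* Taking $\phi=p$ and $\phi=v-u_\ell$ in (4), and using (2), gives

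$$\frac{\|\nabla p\|^2}{2K}\le-f'(v)p\le L\|e\|\,\|\nabla p\|,\qquad \mu\|e\|\le2K\|\nabla p\|. \tag{7}$$

Hence (5) holds whenever $\alpha\le(1-\sigma)/(KL)$, and each iteration reduces $f$ by at least $c\|e\|^2$. Since $f(v)-f(u_\ell)$ lies between $\frac\mu2\|e\|^2$ and $\frac L2\|e\|^2$, the result follows. Q.E.D.

Define on each element

$$\eta=\frac{|(B-G_\ell)\nabla p|}{|\nabla p|},\qquad \varepsilon=\min(1,|e|),$$

with $\eta=0$ where $\nabla p=0$. Thus $\eta$ is the element version of the Dennis–Moré quotient [6], and $\eta\le C$. The usual argument bounds the new error in terms of $\|\eta\nabla p\|$. That is not enough here, because the step might concentrate where $\eta$ is large. The next result replaces the step by the current error.

**Proposition 2.** *Let $R=\|\eta e\|+\|\varepsilon e\|+\tau\|e\|$. Then*

$$\|e^+\|+\|(B-G_\ell)e\|\le CR. \tag{8}$$

*Moreover, $\alpha=1$ if $R\le c\|e\|$.*

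*Proof.* Put $z=\nabla p$, $E=B-G_\ell$ and $r=z+e$, so that $r\in\nabla V_\ell$. We claim that, on each element,

$$(Bz+G_\ell e)^Tr\ge c|r|^2-C\eta|e||r|. \tag{9}$$

If $\eta\le\mu/2$, this follows from

$$Bz+G_\ell e=G_\ell r+Ez,\qquad |Ez|=\eta|z|\le\eta|r|+\eta|e|.$$

If $\eta>\mu/2$, then $|E|\le C\eta$, and (9) follows from $Bz+G_\ell e=Br-Ee$ and $B\ge I/K$.

Since $f'(u_\ell)$ vanishes on $V_\ell$, we have $f'(v)\phi=(G_\ell e+g,\nabla\phi)$ for $\phi\in V_\ell$, where

$$g=f_T'(\nabla v)-f_T'(\nabla u_\ell)-G_\ell e,\qquad |g|\le C\varepsilon|e|.$$

Take $\nabla\phi=r$ in (4), integrate (9), and use $\|z\|\le C\|e\|$ from (7). This gives $\|r\|\le CR$. Since $Ee=Er-Ez$, we also have $|Ee|\le C|r|+\eta|e|$, which bounds the second term of (8).

Now let $Q=(G_\ell e,e)\ge\mu\|e\|^2$. Taylor expansion gives

$$f(v)-f(u_\ell)=\tfrac12Q+O(R\|e\|),\qquad f(v+p)-f(u_\ell)=O(R^2),$$

while $z=r-e$ gives $f'(v)p=-Q+O(R\|e\|)$. As $\sigma\le\frac14$, the unit step satisfies (5) when $R\le c\|e\|$, and then $e^+=r$. In the remaining case, Lemma 1 gives $\|e^+\|\le C_0\|e\|\le CR$. Q.E.D.

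A large value of $\eta$ is compensated by an improvement of the matrix.

**Lemma 3.** *On each element, both before and after a possible reset,*

$$\psi(B^+,G_\ell)\le\psi(B,G_\ell)-c\eta^2+C\big(\varepsilon^2+(\varepsilon^+)^2\big). \tag{10}$$

*Proof.* We may suppose $s\ne0$. The vector $y$ is an average of $f_T''$ applied to $s$, so

$$\mu|s|^2\le y^Ts\le L|s|^2,\qquad |y-G_\ell s|\le C(\varepsilon+\varepsilon^+)|s|.$$

By the invariance of (6) we may take $G_\ell=I$ and $|s|=1$, changing only the constants. The identity $\det B^+=\det B\cdot y^Ts/s^TBs$ and the trace of (6) give

$$\psi(B^+,I)-\psi(B,I)=\omega(y)-\omega(Bs),\qquad \omega(w)=\frac{|w|^2}{w^Ts}-1-\log w^Ts.$$

If $w=ts+w_\perp$ with $w_\perp\perp s$, then $\omega(w)=t-1-\log t+|w_\perp|^2/t$. This is comparable to $|w-s|^2$ when $t$ lies in a compact subset of $(0,\infty)$, as it does for $w=y$ and $w=Bs$. Finally, a reset does not increase $\psi$. Q.E.D.

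## 4. Slow Convergence on a Single Mesh

By (10), no element has a large defect very often. Different elements may, however, have their large defects at different iterations. We now show that this can happen for the simplest elliptic problem.

**Theorem 4.** *Let $\Omega$ be the unit square, divided by $\mathcal T_0$ into two triangles. Let $W=\frac12|z|^2$ and $b=0$, with zero boundary data. There is an absolute constant $c>0$ with the following property. For $0<\delta\le\frac13$, $k\ge1$ and $h_\ell\le c\,8^{-k}$, there are a nonzero starting point and initial matrices with $|B_T-I|\le\delta$ for which the iteration on $\mathcal T_\ell$, with exact linear solves, gives*

$$\|e_{\ell,k}\|\ge(c\delta)^k\|e_{\ell,0}\|. \tag{11}$$

*These $k$ iterations take unit steps and make no reset.*

*Proof.* Here $u_\ell=0$ and $G_\ell=I$. Write $h=h_\ell$. We construct the iterates in reverse order, so that each step vanishes on the elements that will spoil the later ones. All constants are absolute.

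Put $t_i=8^{-i-1}$, $\Xi_0=\{\frac12\}$ and $\Xi_{i+1}=\{\xi\pm3t_i:\xi\in\Xi_i\}$. Define the unions of vertical strips

$$A_i=\{\operatorname{dist}(x_1,\Xi_i)\le t_i\},\qquad N_i=\{\operatorname{dist}(x_1,\Xi_i)\le4t_i\}.$$

The strips of $N_i$ are disjoint, and $N_{i+1}\subset N_i\setminus A_i$. Hence $N_i$ does not meet $A_j$ for $j<i$. For $i\le k$, $A_i$ is a union of elements.

Choose smooth functions $\chi_i(x_1)\in[0,1]$ equal to $1$ where $\operatorname{dist}(x_1,\Xi_i)\le3t_i-\frac12t_{i+1}$ and to $0$ where this distance is at least $3t_i+\frac12t_{i+1}$, with $|\chi_i^{(n)}|\le Ct_i^{-n}$ for $n\le2$. On the strip of $N_i$ centred at $\xi$, let

$$H_i=e^{\lambda_i(x_1-\xi)}\sin(\pi x_2/t_i),\qquad \sinh\frac{\lambda_ih}2=\sin\frac{\pi h}{2t_i}.$$

The five-point Laplacian $\Delta_h$ annihilates $H_i$. Since $h/t_i$ is small, $\lambda_it_i\in[\pi/2,\pi]$ and $|\nabla I_\ell H_i|\ge c/t_i$ on $A_i$.

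For a parameter $\Lambda\ge16$, define $\varphi_0,\dots,\varphi_k\in V_\ell$ through their nodal values by

$$\varphi_{-1}=0,\qquad \varphi_i=(1-\chi_i)\varphi_{i-1}+\Lambda^i\chi_iH_i.$$

At the nodes,

$$\varphi_i=\sum_{j\le i}\Lambda^jg_{ij}(x_1)\sin(\pi x_2/t_j),\qquad g_{ij}=\chi_je^{\lambda_j(x_1-\xi)}\prod_{j<n\le i}(1-\chi_n).$$

Since $\sum_{j\le i}t_j^{-1}\le2/t_i$, we have $|g_{ij}^{(n)}|\le Ct_i^{-n}$ for $n\le2$. Consequently

$$|\nabla\varphi_i|\le C\Lambda^i/t_i,\qquad \Delta_h\varphi_i=\sum_{j\le i}\Lambda^j\gamma_{ij}(x_1)\sin(\pi x_2/t_j),\qquad |\gamma_{ij}|\le C/t_i^2. \tag{12}$$

Furthermore, $\Delta_h\varphi_i=0$ at interior nodes with $\operatorname{dist}(x_1,\Xi_{i+1})>\frac12t_{i+1}+h$. Indeed, on the stencil of such a node $\chi_i$ is identically $1$ or $0$. In the first case $\varphi_i=\Lambda^iH_i$ there. In the second, $\varphi_i=\varphi_{i-1}$ there and the node is outside $A_i$, so induction applies.

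For $i<k$, define a piecewise constant vector field $P_i$ as follows. On the two triangles adjacent to the interior vertical edge from $(x_1,x_2)$ to $(x_1,x_2+h)$, its first component is zero and its second is

$$h\sum_{0<nh\le x_2}\Delta_h\varphi_i(x_1,nh).$$

On all other triangles $P_i=0$. Then $P_i$ is supported in $A_{i+1}$, and summation by parts gives

$$(P_i,\nabla\phi)=-h^2\sum_{\text{interior nodes}}\phi\,\Delta_h\varphi_i=(\nabla\varphi_i,\nabla\phi),\qquad\phi\in V_\ell. \tag{13}$$

The partial sums of $h\sin(\pi nh/t_j)$ are bounded by $t_j$. Thus (12) and $\Lambda\ge16$ imply

$$|P_i|\le C\sum_{j\le i}\Lambda^jt_j/t_i^2\le C\Lambda^i/t_i.$$

For $1\le i\le k$, let $s_i=\nabla(\varphi_{i-1}-\varphi_i)$. This field is supported in $N_i$. If $\Lambda$ is large, then on $A_i$ we have $|s_i|\ge c\Lambda^i/t_i$, and hence $|P_{i-1}|\le C|s_i|/\Lambda$. On each element of $A_i$ take

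$$B_T=I-\frac{s_is_i^T}{|s_i|^2}+\frac{(s_i-P_{i-1})(s_i-P_{i-1})^T}{s_i^T(s_i-P_{i-1})}, \tag{14}$$

and take $B_T=I$ outside $A_1\cup\dots\cup A_k$. Then $|B_T-I|\le\delta$ if $\Lambda=C/\delta$ with $C$ large. The matrix (14) maps $s_i$ to $s_i-P_{i-1}$, and its BFGS update with $s=y=s_i$ is exactly $I$.

Start at $\varphi_k$. Suppose that the current point is $\varphi_i$, and that the matrices are given by (14) on $A_1,\dots,A_i$ and equal $I$ elsewhere. Since $s_i$ vanishes on $A_j$ for $j<i$, we have $Bs_i=s_i-P_{i-1}$ everywhere. By (13),

$$(Bs_i,\nabla\phi)=-(\nabla\varphi_i,\nabla\phi),$$

so the search direction is $\varphi_{i-1}-\varphi_i$. The unit step satisfies (5) because $(1-\sigma)(1-\delta)\ge\frac12$. The update changes the matrices on $A_i$ to $I$ and leaves all others unchanged.

After $k$ iterations we therefore reach $\varphi_0$. As $\|\nabla\varphi_0\|\ge c$ and $\|\nabla\varphi_k\|\le C(8\Lambda)^k$, inequality (11) follows. Q.E.D.

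Up to the constant $c$, the rate (11) is the one guaranteed without any updating. In particular, for fixed $\delta$, reducing the error by a fixed power of $h$ can take a multiple of $\log(1/h)$ iterations on a single mesh.

## 5. The Steps Created by Refinement

From now on constants may also depend on $\Omega$, $\mathcal T_0$ and $u$. We measure the smoothness of $u$ by

$$\kappa_\ell=\inf_{\tilde u\in C^3(\bar\Omega)}\Big\{\|u-\tilde u\|_{H^2}+h_\ell^{1/2}\big(1+\|\tilde u\|_{C^3}\big)\Big\}.$$

Clearly $h_\ell^{1/2}\le\kappa_\ell\le\kappa_{\ell-1}\le\sqrt2\,\kappa_\ell$, and $\kappa_\ell\to0$ by density. If $u\in H^s$ for some $s>2$, extension and mollification at the scale $h_\ell^{1/12}$ give $\kappa_\ell\le Ch_\ell^\beta$ for some $\beta>0$.

The first step on level $\ell$ will turn out to be close to

$$w_\ell=\nabla(I_\ell u-I_{\ell-1}u).$$

Part (a) below is a form of the classical supercloseness property, which we prove by the symmetry argument of Brandts and Křížek [3]. Part (c) takes the place of uniform linear independence.

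**Lemma 5.** *Write $h=h_\ell$ and $\kappa=\kappa_\ell$. Let the function $g$ and the matrix field $E$ be bounded pointwise by a fixed constant, on which $C$ may depend.*

(a) $\|\nabla(u_\ell-I_\ell u)\|\le Ch\kappa$.

(b) $\|gw_\ell\|\le Ch(\|gm\|+\kappa)$. *If $\|g\|=O(h^{1/2})$, then $\|gm\|\le C\kappa$.*

(c) *If $E$ is constant on each element of $\mathcal T_{\ell-1}$, then* $h\|E\,D^2u\|\le C(\|Ew_\ell\|+h\kappa)$.

(d) $h\|m\|\le C(\|\nabla(u-u_\ell)\|+h\kappa)$.

*Proof.* Choose $\tilde u$ with $\|u-\tilde u\|_{H^2}+h^{1/2}M\le2\kappa$, where $M=1+\|\tilde u\|_{C^3}$. We use repeatedly the interpolation estimate $\|\nabla(v-I_\ell v)\|\le Ch\|v\|_{H^2}$, valid for $d\le3$.

(a) Let $\phi=u_\ell-I_\ell u\in V_\ell$. Since $f'(u_\ell)\phi=f'(u)\phi=0$,

$$\mu\|\nabla\phi\|^2\le\big(f'(u)-f'(I_\ell u)\big)\phi=(\bar G\nabla(u-I_\ell u),\nabla\phi),$$

where the averaged Hessian $\bar G$ is bounded and $\|\bar G-G\|\le Ch$. Put $\xi=\tilde u-I_\ell\tilde u$, so that $|\nabla\xi|\le CMh$. The last expression differs from $(G\nabla\xi,\nabla\phi)$ by at most $Ch\kappa\|\nabla\phi\|$.

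If $\lambda_a$ denotes the hat function of the node $a$, then

$$\nabla\phi=\sum_{\text{edges }[a,a']}F_{aa'},\qquad F_{aa'}=(\phi(a')-\phi(a))(\lambda_a\nabla\lambda_{a'}-\lambda_{a'}\nabla\lambda_a).$$

The field $F_{aa'}$ is supported in the patch $S$ of elements containing the edge, and $\|F_{aa'}\|\le C\|\nabla\phi\|_{L^2(S)}$. These patches have bounded overlap.

Suppose that the edge does not lie in the boundary of a simplex of $\mathcal T_0$. Then the reflection $x\mapsto a+a'-x$ preserves $S$ and its triangulation, and $F_{aa'}$ is even under it. For a quadratic polynomial $P$, the function $P-I_\ell P$ is even, because the odd part of $P$ is affine. Hence, if $G_S$ is the mean of $G$ on $S$,

$$(G_S\nabla(P-I_\ell P),F_{aa'})=0.$$

Take for $P$ the Taylor polynomial of $\tilde u$ at the midpoint of the edge. Poincaré's inequality gives

$$|(G\nabla\xi,F_{aa'})|\le CMh^2\big(\|\nabla G\|_{L^2(S)}+|S|^{1/2}\big)\|\nabla\phi\|_{L^2(S)}.$$

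These edges therefore contribute at most $CMh^2\|\nabla\phi\|$. The patches of the other edges cover a set of measure $O(h)$, and contribute at most $CMh^{3/2}\|\nabla\phi\|$. This proves (a).

(b) Let $\tilde w=\nabla(I_\ell\tilde u-I_{\ell-1}\tilde u)$. The first assertion follows from

$$\|w_\ell-\tilde w\|\le Ch\kappa,\qquad |\tilde w(x)|\le Ch\big(|D^2\tilde u(x)|+Mh\big).$$

The second follows from $\|gm\|\le C\kappa+CM\|g\|$.

(c) Let $T\in\mathcal T_{\ell-1}$ have vertices $a_0,\dots,a_d$. Its children include the simplices $T_i=\frac12(T+a_i)$, and $T_i$ is the translate of $T_0$ by $\frac12(a_i-a_0)$. For a quadratic $P$ it follows that

$$\nabla I_\ell P|_{T_i}-\nabla I_\ell P|_{T_0}=\tfrac12D^2P\,(a_i-a_0).$$

Since $\nabla I_{\ell-1}\tilde u$ is constant on $T$, Taylor expansion at any $x\in T$ gives

$$\tilde w|_{T_i}-\tilde w|_{T_0}=\tfrac12D^2\tilde u(x)(a_i-a_0)+O(Mh^2). \tag{15}$$

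The vectors $(a_i-a_0)/h$ form a basis that is uniformly bounded together with its inverse, and $E$ is the same on all the $T_i$. Therefore

$$h|E\,D^2\tilde u(x)|\le C\sum_{i=0}^d\big|(E\tilde w)|_{T_i}\big|+CMh^2.$$

Square, integrate, use $|T_i|=2^{-d}|T|$, and replace $\tilde u$ by $u$.

(d) On $T\in\mathcal T_\ell$, the $L^2$ distance of $\nabla\tilde u$ from the constants is at least $ch\|D^2\tilde u\|_{L^2(T)}-CMh^2|T|^{1/2}$. By Poincaré's inequality, the distance of $\nabla(u-\tilde u)$ from the piecewise constant fields is at most $Ch\kappa$. Since $\nabla u_\ell$ is piecewise constant, (d) follows. Q.E.D.

We record two consequences. First, (a) gives $\|\nabla(u-u_\ell)\|\le Ch_\ell$, and so

$$\|G_\ell-G\|\le Ch_\ell. \tag{16}$$

Second, the transfer to level $\ell$ adds to the current iterate the piecewise linear function that equals $I_\ell u-I_{\ell-1}u$ at boundary nodes and zero at the others. On $T\in\mathcal T_{\ell-1}$ we have $|I_\ell u-I_{\ell-1}u|\le Ch_\ell\max_T|w_\ell|$. The gradient of the added function therefore has norm at most $C\|gw_\ell\|$, where $g$ is the indicator function of the elements of $\mathcal T_{\ell-1}$ that touch $\partial\Omega$. By (b), this is $O(h_\ell\kappa_\ell)$. Using (a) on both levels, we obtain

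$$\|e_{\ell,0}+w_\ell\|\le\|e_{\ell-1,\nu_{\ell-1}}\|+Ch_\ell\kappa_\ell. \tag{17}$$

## 6. Convergence of the Mesh Refining Method

The quantity of interest is the error after *one* iteration on a mesh, relative to the mesh width:

$$\rho_\ell=\|e_{\ell,1}\|/h_\ell.$$

**Theorem 6.** *Under the assumptions of Sect. 2 there is an integer $\nu_*$, depending only on $d,W,K,\sigma$, with the following property. Let the method start from any point, with any initial matrices whose eigenvalues lie in $[1/K,K]$, and let $\nu_\ell\ge\nu_*$ for all $\ell$.*

(i) *We have*

$$\rho_\ell\to0,\qquad\|(B_\ell-G)D^2u\|\to0.$$

*If $u$ is not affine, the first iteration on each sufficiently fine mesh takes the unit step, and*

$$\frac{\|e_{\ell,1}\|}{\|e_{\ell,0}\|}=O(\rho_\ell),\qquad\frac{\|\nabla(u-v_{\ell,1})\|}{\|\nabla(u-u_\ell)\|}=1+O(\rho_\ell). \tag{18}$$

(ii) *If $u\in H^s$ for some $s>2$, then*

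$$\sum_{\ell\ge\ell_0}\big(\rho_\ell^2+\|(B_\ell-G)D^2u\|^2\big)\le C.$$

*In particular, $B_\ell\to G$ almost everywhere on the set where $D^2u$ is nonsingular.*

(iii) *If, in addition, there is a constant $\Gamma$ such that*

$$|D^2u|^d\le\Gamma\,|\det D^2u|\quad\text{almost everywhere}, \tag{19}$$

*then, for some $\gamma>0$,*

$$\rho_\ell+\|m(B_\ell-G)\|\le C(h_\ell/h_{\ell_0})^\gamma.$$

*The constants in* (ii) *and* (iii) *depend on the starting data only through an upper bound $A$ for $\|e_{\ell_0,0}\|/h_{\ell_0}$. They do not depend on $\ell_0$ or on the $\nu_\ell$.*

*Proof.* Put $\theta=C_0q^{\nu_*-1}$. By Lemma 1 and (17), for $\ell>\ell_0$,

$$\|e_{\ell,0}+w_\ell\|\le h_\ell(2\theta\rho_{\ell-1}+C\kappa_\ell). \tag{20}$$

Since $\|w_\ell\|\le Ch_\ell$, this gives $\rho_\ell\le2C_0\theta\rho_{\ell-1}+C$. Also $\rho_{\ell_0}\le C_0A$. We require $4C_0\theta\le1$. Then the $\rho_\ell$ are bounded, and

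$$\|e_{\ell,j}\|\le Ch_\ell q^j. \tag{21}$$

Let $\eta_\ell$ and $R_\ell$ be the quantities of Proposition 2 for the first iteration on level $\ell$. Put $\varepsilon_{\ell,j}=\min(1,|e_{\ell,j}|)$ and $D_\ell=\|m\eta_\ell\|^2$. By (21), Lemma 5(b) and $\tau\le\kappa_\ell$,

$$\|\eta_\ell w_\ell\|+\|\varepsilon_{\ell,0}w_\ell\|+\tau\|w_\ell\|\le Ch_\ell(D_\ell^{1/2}+\kappa_\ell).$$

Combining this with (20) and Proposition 2 yields

$$\rho_\ell+\frac{R_\ell+\|(B_\ell-G_\ell)w_\ell\|}{h_\ell}\le C_1\theta\rho_{\ell-1}+C(D_\ell^{1/2}+\kappa_\ell), \tag{22}$$

where $C_1$ depends only on $d,W,K,\sigma$. We fix $\nu_*$ so that also $C_1\theta\le\frac12$. Then

$$\rho_\ell^2\le\tfrac12\rho_{\ell-1}^2+C(D_\ell+\kappa_\ell^2). \tag{23}$$

Because the matrices are inherited, $E=B_\ell-G_{\ell-1}$ is constant on each element of $\mathcal T_{\ell-1}$. By (16) and Lemma 5(b),

$$\|(G_\ell-G_{\ell-1})w_\ell\|\le Ch_\ell\kappa_\ell,\qquad\|m(G-G_{\ell-1})\|+\|m(G-G_\ell)\|\le C\kappa_\ell. \tag{24}$$

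Hence Lemma 5(c) and (22) give

$$\|(B_\ell-G)D^2u\|^2\le C(\rho_{\ell-1}^2+D_\ell+\kappa_\ell^2). \tag{25}$$

It remains to control $D_\ell$. Let $\psi_\ell=\psi(B_\ell,G_\ell)$, a bounded nonnegative function on $\Omega$. Sum (10) over the iterations on level $\ell$, retain only the first negative term, and then replace $G_\ell$ by $G_{\ell+1}$. We obtain, pointwise,

$$\psi_{\ell+1}\le\psi_\ell-c\eta_\ell^2+C\zeta_\ell,\qquad\zeta_\ell=|G_{\ell+1}-G_\ell|+\sum_{j=0}^{\nu_\ell}\varepsilon_{\ell,j}^2. \tag{26}$$

To prove (i), note that $\int\zeta_\ell\le Ch_\ell$ by (16) and (21). Integrating and summing (26) shows that $\sum\|\eta_\ell\|^2<\infty$. Thus $\eta_\ell\to0$ almost everywhere, and $D_\ell\to0$ by dominated convergence. The two limits follow from (23) and (25).

If $u$ is not affine, Lemma 5(c) with $E=I$ and (20) show that $\|e_{\ell,0}\|\ge ch_\ell$ for large $\ell$. Likewise $\|\nabla(u-u_\ell)\|\ge ch_\ell$ by Lemma 5(d). This proves (18). Since $R_\ell=o(h_\ell)$ by (22), Proposition 2 gives the unit step.

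To prove (ii), note that Sobolev embedding gives $m\in L^r$ for some $r\in(2,4]$. For a function $g$ bounded by a fixed constant, Hölder's inequality then gives

$$\int m^2|g|\le C\|g\|^{2(r-2)/r}.$$

Apply this to each term of $\zeta_\ell$, using (16) and (21). For a suitable $\beta\in(0,\frac12]$, we find $\int m^2\zeta_\ell+\kappa_\ell^2\le Ch_\ell^{2\beta}$. With $\Phi_\ell=\int m^2\psi_\ell$, inequality (26) becomes

$$\Phi_{\ell+1}\le\Phi_\ell-cD_\ell+Ch_\ell^{2\beta}. \tag{27}$$

Hence $\sum D_\ell\le C$, and (ii) follows from (23) and (25).

Under (19), the smallest singular value of $D^2u$ is at least $m/\Gamma$. Therefore $m|B_\ell-G|\le\Gamma|(B_\ell-G)D^2u|$. As $\psi_\ell$ is comparable to $|B_\ell-G_\ell|^2$, inequalities (24) and (25) imply

$$\Phi_\ell\le C(\rho_{\ell-1}^2+D_\ell+h_\ell^{2\beta}). \tag{28}$$

Put $\Psi_\ell=\Phi_\ell+\lambda\rho_{\ell-1}^2$ for $\ell>\ell_0$. If $\lambda>0$ is small enough, (23), (27) and (28) give

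$$\Psi_{\ell+1}\le\Psi_\ell-\tfrac c2D_\ell-\tfrac\lambda2\rho_{\ell-1}^2+Ch_\ell^{2\beta}\le(1-c')\Psi_\ell+Ch_\ell^{2\beta},$$

with $0<c'<1$. Thus $\Psi_\ell\le C(h_\ell/h_{\ell_0})^{2\gamma}$ for some $\gamma\in(0,\beta)$. Together with (24), this proves (iii). Q.E.D.

Condition (19) allows $D^2u$ to vanish. It holds automatically when $d=2$, $b=0$ and $W$ is independent of $x$. Indeed, the Euler equation is then $\operatorname{tr}(G\,D^2u)=0$. The eigenvalues of $D^2u$ therefore satisfy $g_1\lambda_1+g_2\lambda_2=0$ with $g_i\in[\mu,L]$, and we may take $\Gamma=2L/\mu$.

The number $\nu_*$ depends on the conditioning of the problem. It can nevertheless be removed from the leading term of the work, which we measure by $\sum_\ell\nu_\ell\,\#\mathcal T_\ell$.

**Corollary 7.** *Assume the hypotheses of Theorem 6*(iii) *and fix the starting data. There is $\vartheta\in(0,1)$ with the following property. To reach level $N$, make one iteration on each of the last $k=\lfloor\vartheta N\rfloor$ meshes and $\nu_*$ iterations on the earlier ones. Then, as $N\to\infty$,*

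$$\|e_{N,1}\|=O(h_N^{1+\gamma/2}),\qquad\sum_{\ell\le N}\nu_\ell\,\#\mathcal T_\ell=\Big(\frac1{1-2^{-d}}+o(1)\Big)\#\mathcal T_N.$$

*Proof.* On the last $k$ levels, (20) holds with $\theta=1$. As long as $\rho_{\ell-1}\le1$, so do (21), (22) and (27). Since $D_\ell\le C\Phi_\ell$, we then have

$$\Psi_{\ell+1}+h_{\ell+1}^{2\beta}\le C(\Psi_\ell+h_\ell^{2\beta}).$$

The proof of Theorem 6 gives $\Psi_{N-k+1}\le Ch_{N-k}^{2\gamma}$. The subsequent values up to $\Psi_{N+1}$ are therefore at most $C^{k+1}h_{N-k}^{2\gamma}$, which is $O(h_N^\gamma)$ if $\vartheta$ is small. For large $N$ this also maintains $\rho_{\ell-1}\le1$, and the first assertion follows. The second follows from $\#\mathcal T_\ell=2^{d\ell}\#\mathcal T_0$. Q.E.D.

The whole calculation thus amounts asymptotically to $4/3$ iterations on the finest mesh in two dimensions, and $8/7$ in three.

## 7. The Unmodified Update and Minimal Surfaces

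In the plane, the sum in Theorem 6(ii) also controls errors in the maximum norm. This allows us to dispense with Step 4. The initial matrices still need not be close to the true ones.

**Theorem 8.** *Let $\Omega$ be a convex polygon, let $u\in H^s$ with $s>2$, and let $K_1\ge1$. There are $K$, $\nu_*$, $\ell_*$ and $A>0$ with the following property. If*

$$\ell_0\ge\ell_*,\qquad\|e_{\ell_0,0}\|\le Ah_{\ell_0},\qquad\nu_\ell\ge\nu_*,$$

*and the initial matrices have eigenvalues in $[1/K_1,K_1]$, then no reset occurs. Thus Theorem 6 applies to the method without Step 4. Moreover, $\|\nabla(v-u)\|_\infty\le1$ for all iterates, line search trial points and discrete solutions $v$ on the levels $\ell\ge\ell_0$.*

*Proof.* Let $\bar\psi$ be the maximum of $\psi(B,H)$ over $I/K_1\le B\le K_1I$ and $\mu I\le H\le LI$. Fix $K$ so large that, for such $H$, the inequality $\psi(B,H)\le\bar\psi+1$ forces the eigenvalues of $B$ into $[1/K,K]$. Run the method of Sect. 2 with this $K$ and with $A\le1$. The constants below are unaffected by increasing $\nu_*$ and $\ell_0$ or decreasing $A$.

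By (10) and (26), every matrix produced by Step 3 satisfies $\psi\le\bar\psi+C\sum_\ell\|\zeta_\ell\|_\infty$. It suffices to make this sum small.

We have $u\in W^{2,r}$ for $r>2$ close to $2$. For piecewise constant fields, the inverse inequalities read

$$\|g\|_\infty\le Ch_\ell^{-1}\|g\|,\qquad\|g\|_\infty\le Ch_\ell^{-2/r}\|g\|_r. \tag{29}$$

Interpolation gives $\|w_\ell\|_r\le Ch_\ell$ and $\|\nabla(u-I_\ell u)\|_\infty\le Ch_\ell^{1-2/r}$. Decreasing $\beta$ so that $\beta\le1-2/r$, we obtain from Lemma 5(a)

$$\|\nabla(u-u_\ell)\|_\infty+\|G_\ell-G\|_\infty\le Ch_\ell^\beta. \tag{30}$$

For a vector field $F$, define $S_BF\in\nabla V_\ell$ by $(BS_BF,\nabla\phi)=(F,\nabla\phi)$ for all $\phi\in V_\ell$. This operator is uniformly bounded in $L^2$. We show, by the argument of Meyers [17], that the same holds in $L^r$ for $r$ close to $2$.

On a convex polygon, the Dirichlet Laplacian is an isomorphism from $W_0^{1,3}$ to $W^{-1,3}$ [12], and the Ritz projections on quasi-uniform meshes are uniformly bounded in $W_0^{1,3}$ [21]. The orthogonal projection $\Pi$ onto $\nabla V_\ell$ is therefore uniformly bounded in $L^3$. Since its $L^2$ norm is at most one, the Riesz–Thorin theorem lets us fix $r>2$ with $\|\Pi\|_{L^r\to L^r}\le1+K^{-2}$. Now $z=S_BF$ satisfies

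$$z=\Pi\big((I-B/K)z+F/K\big),$$

and the eigenvalues of $I-B/K$ lie in $[0,1-K^{-2}]$. Hence $\|S_BF\|_r\le C\|F\|_r$.

On a fixed level, write $f_T'(\nabla v_{\ell,j})-f_T'(\nabla u_\ell)=\bar G_je_{\ell,j}$, where $\bar G_j$ is an averaged Hessian. By (4), (7) and (21),

$$e_{\ell,j+1}=M_je_{\ell,j}+\xi_j,\qquad M_jF=F-\alpha S_B(\bar G_jF),\qquad\|\xi_j\|\le Ch_\ell^{3/2}.$$

Here $\alpha$ and $B$ are those used at iteration $j$. The linear operators $M_j$ are uniformly bounded in $L^2$ and $L^r$, and they preserve piecewise constant fields.

For $\ell>\ell_0$, split $e_{\ell,0}$ into $-w_\ell$, which we estimate in $L^r$, and the remainder (20), which we estimate in $L^2$. Then (29) gives

$$\|e_{\ell,j}\|_\infty\le C^{j+1}(\theta\rho_{\ell-1}+h_\ell^\beta). \tag{31}$$

Lemma 1 and (29) also give

$$\|e_{\ell,j}\|_\infty\le Cq^j\rho_\ell\quad(j\ge1),\qquad\|e_{\ell_0,j}\|_\infty\le CAq^j. \tag{32}$$

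For $\ell>\ell_0$, use (31) when $j\le J$ and (32) when $j>J$. Since $\sum\rho_\ell^2\le C$ by Theorem 6(ii),

$$\sum_{\ell,j}\|e_{\ell,j}\|_\infty^2\le CA^2+Cq^{2J}+C_J(\theta^2+h_{\ell_0}^{2\beta}).$$

Choose first $J$ large, then $\nu_*$ and $\ell_*$ large and $A$ small. The right hand side becomes as small as we wish. By (30), so does $\sum\|\zeta_\ell\|_\infty$.

The final assertion follows from the same estimates, because $\nabla p=(e_{\ell,j+1}-e_{\ell,j})/\alpha$ and $\alpha\ge c$. Q.E.D.

We can now treat the minimal surface functional used as a test in [10], although it does not satisfy (2).

**Corollary 9.** *Let $W=\sqrt{1+|z|^2}$ and $b=0$. Suppose that the minimal surface $u$ over a convex polygon is not affine and belongs to $H^s$ for some $s>2$. For each $K_1$ there are $K,\nu_*,\ell_*,A$ and $\gamma>0$ such that, under the starting and iteration conditions of Theorem 8, the method without Step 4 satisfies*

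$$\frac{\|e_{\ell,1}\|}{\|e_{\ell,0}\|}=O(h_\ell^\gamma),\qquad\|e_{\ell,1}\|=O(h_\ell^{1+\gamma}),\qquad\|m(B_\ell-G)\|=O(h_\ell^\gamma).$$

*Proof.* Let $a=\|\nabla u\|_\infty+2$, which is finite. Choose a smooth $g$ that vanishes on $[0,a]$, with $g''\ge0$ and $g''=1$ beyond $a+1$. Choose a smooth compactly supported $\chi$ equal to one for $|z|\le a+1$. For large $\Lambda$, the integrand

$$\tilde W(z)=\chi(z)W(z)+\Lambda g(|z|)$$

satisfies the assumptions of Sect. 2 and equals $W$ for $|z|\le a$. The function $u$ solves its Euler equation, so $u$ is its minimizer and (19) holds.

Apply Theorems 8 and 6 to $\tilde W$. All iterates, trial points and discrete solutions have gradients in $|z|\le a-1$. They are therefore the same for $W$ as for $\tilde W$. Q.E.D.

## 8. Concluding Remarks and Perspectives

Mesh refinement does more for partitioned updating than supply a good starting point. It spreads the error over the elements and makes the children of an element test their common matrix in several directions. Under the hypotheses of Theorem 6(iii), one iteration then achieves a reduction that can take a multiple of $\log(1/h)$ iterations on a single mesh.

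The convergence of $B_\ell$ cannot in general be uniform. Take $W=\frac12|z|^2$, initial matrices $2I$ and exact solves. Let the mesh, data and starting point be symmetric about a line that bisects a triangle. Every refined mesh contains descendants of this triangle that are bisected by the line. On them all steps are parallel to the line, so the transverse eigenvalue remains $2$.

The following questions are left open.

1. We have proved a vanishing reduction factor only for the first iteration on each mesh. The behaviour of the later iterations, and the best exponent $\gamma$, are unknown.
2. Resets are still needed in our proofs for arbitrary starting points and in three dimensions.
3. Adaptive meshes, higher order elements and solutions outside $H^2$ are not covered. The arguments of Sect. 3 do not use the mesh geometry, but Lemma 5 does.
4. Inequality (9) uses the convexity of each element function. A substitute would be needed for nonconvex decompositions.
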